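# Polynomial Convergence Rates for the Chaotic Schwarz Method on Resolved Meshes in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## 1 Preface

In this paper we improve Huang's convergence estimate [8, Theorem 4.2] for the Schwarz chaotic relaxation (S-CR) method. The setting is that of [8]: a scalar elliptic problem with $C^1$ coefficients on a polygon, linear elements on nested quasi-uniform triangulations of sizes $H$ and $h$, and $m\simeq H^{-2}$ overlapping subdomains. A *sweep* is any finite string of corrections, with arbitrary order and repetitions, that visits every subdomain. We first reduce inexact solvers of relative accuracy $q<1$ to exact ones. We then show that, if $h\le\varepsilon_0H$ for a constant $\varepsilon_0$ independent of $m$, every sweep multiplies the squared energy error by at most
$$1-\frac{c\,(1-q)\,H^4}{(1+\log\frac Hh)^2}.$$
No discrete maximum principle is assumed. Finally, for stiffness matrices with nonpositive off-diagonal entries and all $h\le H$, we obtain the factor $1-c(1-q)H^2$, whose order is optimal.

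In [8] the guaranteed distance of the convergence factor from one is $\big(cH^2/(1+\log\frac Hh)^2\big)^{m-1}$, even for exact solvers; see also [9] for convergence of the method. The closest later estimate we know is that of Güntürk and Thao [6] for unrestricted products of relaxed projections. In the form given by Bauschke and Tung [2, Corollary 3.6], the squared factor is $1-\lambda(2-\lambda)\kappa_*^{-2(m-1)}$, where $\lambda$ is the relaxation parameter and $\kappa_*>1$. Both estimates allow exponentially many sweeps to halve the error. Ours gives $O(m^2(1+\log\frac Hh)^2)$ sweeps for fixed $q$. The polynomial estimates known to us require a cyclic order [15], a random order [7], or sign conditions leading to maximum norm contraction [4].

Our proof uses a barrier, as in the maximum principle analysis of Lions [11]. The discrete maximum principle can fail on arbitrarily fine meshes [3]. Positivity is recovered in the interior [10], but a chaotic iteration also passes data through the corners of the subdomains, arbitrarily often. The new step is to express each iterate near a corner through a bounded number of stationary problems, using both earlier and later iterates. For this we apply locally the induction on the number of subspaces that is applied globally in [2], [6], [8].

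## 2 Description of the Algorithm

Let $A$ be symmetric positive definite (SPD) on a finite dimensional space $V=\sum_{i=1}^mV_i$, and consider $Au=f$. Put $a(v,w)=(Av,w)$ and $\|v\|_A^2=a(v,v)$. Let $Q_i$ and $P_i$ be the orthogonal projections onto $V_i$ for $(\cdot,\cdot)$ and $a(\cdot,\cdot)$, respectively, and let $A_i=Q_iA|_{V_i}$.

**Algorithm A** ([8]). Given $u^0$, indices $\tau(k)$ and SPD operators $R_i$ on $V_i$, set
$$u^k=u^{k-1}+R_{\tau(k)}Q_{\tau(k)}(f-Au^{k-1}).\tag{2.1}$$

Suppose that the spectra of all $R_iA_i$ lie in $[\omega_0,\omega]\subset(0,2)$. Here $\omega_0$ bounds the smallest eigenvalues, whereas $\omega_1$ in [8] is defined by spectral radii and does not exclude nearly singular solvers. The errors $e^k=u^k-u$ satisfy
$$e^k-e^{k-1}\in V_{\tau(k)},\qquad \|P_{\tau(k)}e^k\|_A\le q\,\|P_{\tau(k)}e^{k-1}\|_A,\tag{2.2}$$
with $1-q=\min(\omega_0,2-\omega)\ge\omega_0(2-\omega)/2$. We use only (2.2), so the solvers may also be nonlinear or change from step to step.

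The worst sweep with exact solvers is measured by
$$\Gamma(\{V_i\})=\inf_T\,(1-\|T\|_A^2),$$
where $T$ ranges over all finite products of the $I-P_i$ in which every index occurs.

## 3 Abstract Results

The three lemmas of this section are auxiliary. The first is a duality argument in the spirit of [16].

**Lemma 3.1** *If (2.2) holds with $q<1$ and the steps $1,\dots,n$ form a sweep, then*
$$\|e^n\|_A^2\le\Big(1-\frac{1-q}{1+q}\,\Gamma(\{V_i\})\Big)\|e^0\|_A^2 .$$

Proof. Assume $\|e^0\|_A=1$ and $e^n\neq0$. Put $v^n=e^n/\|e^n\|_A$ and $v^{k-1}=(I-P_{\tau(k)})v^k$. Define $x,y\ge0$ by $x^2=1-\|e^n\|_A^2$ and $y^2=1-\|v^0\|_A^2$, so that $y^2\ge\Gamma$. With $\vartheta=q/\sqrt{1-q^2}$, orthogonality and (2.2) give
$$\sum_k\|P_{\tau(k)}v^k\|_A^2=y^2,\qquad\sum_k\|P_{\tau(k)}e^k\|_A^2\le\vartheta^2x^2 .$$
Summing $a(v^k,e^k)-a(v^{k-1},e^{k-1})=a(P_{\tau(k)}v^k,P_{\tau(k)}e^k)$, we get $\sqrt{1-x^2}-\sqrt{1-y^2}\le\vartheta xy$. Hence $y^2-x^2\le2\vartheta xy$, and $x^2\ge(\sqrt{1+\vartheta^2}-\vartheta)^2y^2=\frac{1-q}{1+q}y^2$. ∎

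**Lemma 3.2** *Let each $V_i$ be a sum of members of a finite family $\{W_\sigma\}$, every member being used. Then $\Gamma(\{V_i\})\ge\Gamma(\{W_\sigma\})$.*

Proof. The product of the exact corrections in the summands of $V_i$ is a strict contraction on $V_i$ and the identity on its orthogonal complement. Its powers therefore tend to $I-P_i$. Thus a sweep for $\{V_i\}$ is a limit of sweeps for $\{W_\sigma\}$. ∎

The next lemma uses the monotonicity familiar from the M-matrix theory of Schwarz methods [4], [12].

**Lemma 3.3** *Let $A$ be an SPD matrix with nonpositive off-diagonal entries. Let the $V_i$ be coordinate subspaces, each coordinate occurring in at most $n_c$ of them. If $\|v\|_A^2\le K_0\sum_i\|P_iv\|_A^2$ for all $v$, then $\Gamma(\{V_i\})\ge1/(n_cK_0)$.*

Proof. The matrices $A_i^{-1}$ and $I-P_i$ are entrywise nonnegative, and $A(I-P_i)=(I-P_i)^tA$. Hence $Av\ge0$ implies $P_iv\ge0$ and $A(I-P_i)v\ge0$.

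Let $T$ be a sweep, $T^*$ the reversed product, and $\lambda=\|T\|_A^2$. The Perron–Frobenius theorem for $(T^*T)^t$ gives $e\ne0$ with $Ae\ge0$ and $T^*Te=\lambda e$. For any $i$ write $T^*T=T_2(I-P_i)T_1$. Then
$$\lambda e\le T_2(I-P_i)e\le(I-P_i)e.$$
So $0\le P_ie\le(1-\lambda)e$, and $\sum_iP_ie\le n_c(1-\lambda)e$. Pairing with $Ae$ proves the claim. ∎

## 4 An Application

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygon, and let
$$a(v,w)=\sum_{i,j=1}^2\int_\Omega a_{ij}\,\partial_iv\,\partial_jw,$$
where $(a_{ij})$ is symmetric, uniformly positive definite and of class $C^1(\bar\Omega)$. Let $\{E_i\}_{i=1}^m$, $m\ge2$, be a quasi-uniform triangulation of size $H$. Let $V\subset H_0^1(\Omega)$ be the linear finite element space on a quasi-uniform refinement of size $h$. We write $\varphi_p$ for the nodal basis functions and $I_h$ for nodal interpolation.

For an open set $D$, let $S_0^h(D)$ consist of the functions in $V$ that vanish outside $D$. A function is *discrete harmonic* in $D$ if it is $a$-orthogonal to $S_0^h(D)$. The S-CR method uses $V_i=S_0^h(\Omega_i)$, where $\Omega_i$ is the interior of the union of the closed coarse triangles meeting $\bar E_i$. Constants $c,C$ depend only on $\Omega$, the coefficients and the quasi-uniformity constants.

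Until the end of Lemma 4.6 we dilate by $1/H$, which preserves energies. Coarse triangles then have unit size, and fine triangles have size $\varepsilon=h/H$, which we assume small. Put $L=1+\log(1/\varepsilon)$. The words *vertex*, *edge* and *triangle* refer to the coarse mesh, and *node* refers to the fine mesh.

For a vertex or an open edge $\sigma$, let $D_\sigma$ be the interior of the union of the closed triangles containing $\sigma$. Each $\Omega_i$ is the union of the $D_\sigma$ with $\sigma\subset\Omega_i$. By Lemma 3.2 it suffices to study the family
$$W_\sigma=S_0^h(D_\sigma),\qquad\sigma\text{ an interior vertex or an interior edge}.\tag{4.1}$$

**Estimates on a star.** Fix a vertex $z$, possibly on $\partial\Omega$. The interior edges ending at $z$ are its *spokes*, and $\mathcal J$ is the set of spokes. The closed edges opposite $z$ form the *rim*, and their endpoints are the *outer vertices*. For $J\subset\mathcal J$ put $D_J=\bigcup_{F\in J}D_F$. Call $J$ *incomplete* if $J\ne\mathcal J$ or $z\in\partial\Omega$.

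Let $r_0$ be $\varepsilon$ plus the distance to $z$, let $r_1$ be $\varepsilon$ plus the distance to the outer vertices, and let $r=\min(r_0,r_1)$. Define
$$\|v\|_{\mu,\nu}^2=\int_{D_z}r_0^{2\mu}r_1^{2\nu}\big(|\nabla v|^2+r^{-2}v^2\big),\qquad[v]_\nu^2=\int_{D_z}r_1^{2\nu}\big(|\nabla v|^2+r_1^{-2}v^2\big).$$
Clearly $[v]_\nu\le C\|v\|_{\mu,\nu}$ for $\mu\le0$. Sobolev's embedding near $z$ gives
$$\|v\|_{\mu,\nu}\le C_\mu[v]_\nu\qquad(\mu>0).\tag{4.2}$$
The discrete Sobolev inequality [13] and $\int r^{-2}\le CL$ give
$$\|v\|_\infty\le C\sqrt L\,\|v\|_A,\qquad\|v\|_{0,0}\le CL\|v\|_A\qquad(v\in S_0^h(D_z)).\tag{4.3}$$

**Lemma 4.1** *There is $\gamma\in(0,1)$ such that the following hold for $|\mu|,|\nu|\le\gamma$.*

*(a) Let $D$ be a triangle at $z$, or $D_J$ with $J$ incomplete. If $v\in S_0^h(D)$ and $|a(v,\psi)|\le\|\psi\|_{-\mu,-\nu}$ for all $\psi\in S_0^h(D)$, then $\|v\|_{\mu,\nu}\le C$.*

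*(b) Let $D$ be $D_z$ or any $D_J$. If $v\in S_0^h(D)$ and $|a(v,\psi)|\le[\psi]_{-\nu}$ for all $\psi\in S_0^h(D)$, then $[v]_\nu\le C$.*

*(c) If $v$ is discrete harmonic in a disc $B_R$ with $R\ge C\varepsilon$, then, for a fixed $\alpha_0>0$,*
$$\|v\|_{L^\infty(B_{R/4})}+R^{\alpha_0}|v|_{C^{\alpha_0}(B_{R/4})}+\|\nabla v\|_{L^2(B_{R/4})}\le CR^{-1}\|v\|_{L^2(B_R)}.$$

Proof. We use a discrete form of Agmon's identity [1]. For any nodal weight $w$,
$$a(v,I_h(w^2v))=\|I_h(wv)\|_A^2-\sum_{\{p,p'\}}c_{pp'}\,(w(p)-w(p'))^2\,v(p)v(p').\tag{4.4}$$
The sum is over neighbouring nodes, and $c_{pp'}=-a(\varphi_p,\varphi_{p'})$ is bounded. The identity follows termwise from $a(v,\psi)=\sum c_{pp'}(v(p)-v(p'))(\psi(p)-\psi(p'))$.

In (a), take $w=r_0^\mu r_1^\nu$ and $\tilde v=I_h(wv)$. The function $\tilde v$ vanishes on the rim and on an edge at $z$. Poincaré's inequality on circular arcs therefore gives $\|\tilde v/r\|_{L^2}\le C\|\tilde v\|_A$. The sum in (4.4) is at most $C\gamma^2\|\tilde v/r\|_{L^2}^2$, so for small $\gamma$ we have $\|\tilde v\|_A^2\le2a(v,I_h(w^2v))$. The elementwise product rule gives
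$$\|v\|_{\mu,\nu}\simeq\|\tilde v\|_A\simeq\|I_h(w^2v)\|_{-\mu,-\nu},$$
and (a) follows. For (b), take $w=r_1^\nu$. Only $\|\tilde v/r_1\|_{L^2}\le C\|\tilde v\|_A$ is then needed.

In (c), apply (4.4) to $v$ minus a constant, with a cutoff as the weight. This gives Caccioppoli's inequality. Together with Poincaré's inequality it yields
$$\int_{B_{R/4}}|\nabla v|^2\le C\int_{B_R\setminus B_{R/4}}|\nabla v|^2 .$$
By hole filling [14], the energy in interior discs decays like a fixed power of the radius, down to radius $C\varepsilon$. The decay continues below that radius because $\nabla v$ is piecewise constant. Morrey's lemma completes the proof. ∎

Fix $\beta=\gamma/3$ and $\alpha=2\gamma/3$. The *core* $B_E$ of a triangle $E$ is the closed disc concentric with its incircle and of half the radius. Let $D_F^\circ$ be $D_F$ with the cores removed. For an edge $F$ at $z$, let $F_z$ be the closed two thirds of $F$ next to $z$, and put
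$$|x|_{F,z}=\min\{\|v\|_{\gamma,\gamma}:\ v\text{ a finite element function on }\bar D_z,\ v=x\text{ at the nodes of }F_z\}.$$

Choose an angular cutoff $\chi_F$, equal to one near the open edge $F$ and supported in a thin rhombus with diagonal $F$ that avoids the cores and the other open edges. We take it smooth away from the ends of $F$, with gradient at most $C$ divided by the distance to them. At the ends we give it the value zero unless stated otherwise. The map $v\mapsto I_h(\chi_Fv)$ is bounded in each $\|\cdot\|_{\mu,\nu}$.

If $F$ is a spoke and $v$ is discrete harmonic in $D_F^\circ$, then
$$|v|\le Cr^{-\beta}\|v\|_{\beta,\gamma}\quad\text{on }F_z,\tag{4.5}$$
$$|v|_{F,z}\le C\rho^{\gamma-\beta}\|v\|_{\beta,\gamma}+C(\rho)\sup\nolimits_{Q_\rho}|v|.\tag{4.6}$$
In (4.6), $\rho>0$ is small, $\varepsilon$ is small compared with $\rho$, and $Q_\rho\subset D_F^\circ$ is a compact set at distance at least $c\rho$ from $\partial D_F^\circ$. Estimate (4.5) follows from Lemma 4.1(c) on discs of radius $cr$, and from an inverse inequality where $r\le C\varepsilon$. For (4.6), multiply $v$ by $\chi_F$, with value one at $z$, and by a cutoff removing the last sixth of $F$. Then interpolate. The region $r_0\le\rho$ gives the first term, and Lemma 4.1(c) handles the rest.

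**Seeds and words.** Let $E$ be a triangle at $z$ with rim edge $F'=z'z''$. A *seed* on $E$ is a function of one of two kinds:

- the function $b_E\in S_0^h(E)$ with $a(b_E,\psi)=\int_{B_E}\psi$ for all $\psi\in S_0^h(E)$;
- a function $b[x]$ that is discrete harmonic in $E$, has nodal values $x$ on $\bar F'$, and vanishes at the other nodes of $\partial E$.

Put $|b_E|=1$ and $|b[x]|=|x|_{F',z'}+|x|_{F',z''}$. Then
$$\|b\|_{-\gamma,\gamma}\le C|b|.\tag{4.7}$$
For $b_E$ this is Lemma 4.1(a). For $b[x]$, glue the two minimizers by a Lipschitz partition of unity, multiply by $\chi_{F'}$ with value one at both ends, and interpolate. This extension vanishes near $z$, and Lemma 4.1(a) bounds its harmonic correction.

Seeds are extended by zero outside $E$. This may create a jump on the last fine segment of a spoke. Forms and norms are therefore computed triangle by triangle. Interior estimates are used only away from these segments.

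For a spoke $F$ define the functional
$$N_Fy(\psi)=-\sum_{p\in F}a(y,\varphi_p)\psi(p).$$
If $y$ is discrete harmonic in each triangle outside its core, then
$$N_Fy(\psi)=-a(y,I_h(\chi_F\psi)),\qquad|N_Fy(\psi)|\le C\|y\|_{\mu,\nu}\|\psi\|_{-\mu,-\nu}.\tag{4.8}$$
For interior $z$, define $N_z$ by summing over $z$ and the nodes of all spokes.

For a functional $\Lambda$, let $G_J\Lambda\in S_0^h(D_J)$ solve $a(G_J\Lambda,\psi)=\Lambda(\psi)$ for all $\psi\in S_0^h(D_J)$. Define $G_z$ likewise on $S_0^h(D_z)$. Let $P_J$ be the $a$-orthogonal projection onto $S_0^h(D_J)$. A *word* is an operator of one of the forms
$$\text{(I)}\quad K=G_{J_1}N_{F_1}\cdots G_{J_d}N_{F_d},\qquad F_j\in J_j,\quad J_{j+1}\subset J_j\setminus\{F_j\};$$
$$\text{(II)}\quad K=(I-P_J)G_zN_z,\qquad z\text{ interior},\quad J\ne\mathcal J.$$
The number of words is bounded, since the number of spokes is.

To follow the support of $Kb$ in type (I), start with the region $E$ and read the word from right to left. If $F_j$ is a side of a triangle of the current region, replace the region by the component of $D_{J_j}$ containing $F_j$. Otherwise replace it by the empty set. Call $(K,E,F)$ *active* if the spoke $F$ lies in the final region. If it is not active, then $Kb=0$ on $F_z$ for every seed on $E$. In type (II), all triples are called active.

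We shall take limits along arbitrary sequences of stars with $\varepsilon\to0$. After passing to a subsequence, the combinatorial data are fixed, and the translated vertices and the coefficients converge. We identify the stars with their limit by piecewise affine maps tending to the identity. Functions bounded in one of our norms have subsequences converging weakly in $H^1$ away from the vertices. Their equations pass to the limit on testing with interpolants of smooth functions. Where they are discrete harmonic, they converge locally uniformly, by Lemma 4.1(c). A *solution* means a weak solution of the limiting homogeneous equation.

**Lemma 4.2** *Let $b$ be a seed on $E$, $K$ a word and $F$ a spoke. Then $[Kb]_\gamma\le C|b|$. On $F_z$, the function $Kb$ agrees with a function $v$ that is discrete harmonic in $D_F^\circ$ and satisfies $[v]_\gamma\le C|b|$.*

*Suppose that $(K,E,F)$ is active, $\varepsilon\to0$, and $|b|$ is bounded, with $b=b_E$ or $b=b[x]$, $x\ge0$. Then every limit of $v$ is a nonnegative solution in $D_F^\circ$. It is positive if the corresponding limit of $b$ is nonzero. For $K=G_zN_z$ these sign statements hold also for the limits of $(Kb)(z)$, and $|(Kb)(z)|\le C|b|$.*

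Proof. In type (I), all sets except possibly $J_1$ are incomplete. By (4.7), (4.8) and Lemma 4.1(a), the function $y$ to which $G_{J_1}N_{F_1}$ is applied satisfies $\|y\|_{-\gamma,\gamma}\le C|b|$. Then (4.2), (4.8) and Lemma 4.1(b) bound $[Kb]_\gamma$. Since $y$ vanishes at $z$ and at the nodes of $F_1$, we can take $v=Kb+y$ if $F=F_1$. We take $v=Kb$ if $F\in J_1\setminus\{F_1\}$, and $v=0$ if $F\notin J_1$.

In type (II), $N_zb(\psi)$ equals $-a(b,\psi)$, with the extra term $\int_{B_E}\psi$ if $b=b_E$. Two applications of Lemma 4.1(b) give the bound. The function $G_zN_zb+b$ is discrete harmonic in $D_z$ outside the cores, in particular near $z$. We take it as $v$ if $F\notin J$, and take $v=Kb$ if $F\in J$.

For the limits we need the following principle, in which $\varepsilon=0$.

(M) Let $D$ be a triangle or any $D_J$. Let $y$ be a weak supersolution in $D$ with $[y]_\gamma<\infty$ and nonnegative traces on the edges of $\partial D$. Then on each component of $D$, $y$ is either zero or positive.

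To see this, note that $r_1^{2\gamma}y^-$ is a limit in $[\cdot]_{-\gamma}$ of nonnegative test functions in $D$. At the outer vertices this follows by cutoff, since $r_1^{\gamma-1}y\in L^2$. At $z$ it follows because a point has zero capacity. Hence $a(y^-,r_1^{2\gamma}y^-)\le0$. The continuous version of the proof of Lemma 4.1(b) gives $y^-=0$. The weak Harnack inequality [5, Theorem 8.18] gives the alternative.

By (M), the limit of the seed is zero or positive in $E$. Consider a factor $y'=G_JN_{\tilde F}y$ of a word of type (I), and suppose that the limit of $y$ is nonnegative. This limit vanishes on $\tilde F$ and is a solution on both sides of it. It is therefore a subsolution in $D_{\tilde F}^\circ$, and $-a(y,\chi_{\tilde F}\,\cdot)$ is a nonnegative measure on $\tilde F$.

If $y$ is positive on one side, this measure is nonzero: otherwise $y$ would be a nonnegative, nonzero solution vanishing on $\tilde F$. By (4.8) and (M), the limit of $y'$ is nonnegative, and in that case it is positive on the component containing $\tilde F$. Induction along the word proves the sign statements.

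In type (II), on test functions vanishing near $z$ we have $N_zb=\sum_{\tilde F}N_{\tilde F}b$. The same argument shows that the limit of $G_zN_zb$ is nonnegative in $D_z\setminus\{z\}$, and positive if the limit of $b$ is nonzero. Applying (M) in $D_J$ gives the result for $Kb$. The statements at $z$ follow from Lemma 4.1(c) and Harnack's inequality for $G_zN_zb+b$, since $b(z)=0$. ∎

The value at $z$ is carried by one further function $\theta$. For interior $z$, let $\theta\in S_0^h(D_z)$ be the discrete Green function, so that $a(\theta,\psi)=\psi(z)$. For $z\in\partial\Omega$ with $\mathcal J\neq\emptyset$, let $\theta$ be discrete harmonic in $D_z$, with value zero on the rim and one at the other boundary nodes. In the first case $\theta(z)=\max\psi(z)^2/\|\psi\|_A^2$. Thus $\theta(z)\ge c$ in both cases.

**Lemma 4.3** *We have $\|\theta\|_{\beta,\gamma}\le C$, and every limit of $\theta$ is a positive solution in $D_{\mathcal J}$.*

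Proof. For $z\in\partial\Omega$, the boundary values of $1-\theta$ have an extension bounded in $\|\cdot\|_{0,\gamma}$, formed from the angular cutoffs of the rim edges. Lemma 4.1(a) gives $[\theta]_\gamma\le C$, and (4.2) and (M) apply.

Let $z$ be interior. Let $g$ have unit $L^2$ norm and be supported in $\{R\le r_0\le2R\}$, and put $v=G_zg$. With $\mu=\beta/4$, (4.2) gives
$$\|\psi\|_{L^2(r_0\le CR)}\le CR^{1-\mu}\|\psi\|_A\qquad(\psi\in S_0^h(D_z)).$$
Hence $\|v\|_A\le CR^{1-\mu}$. By Lemma 4.1(c), or by an inverse inequality if $R\le C\varepsilon$,
$$|(\theta,g)|=|v(z)|\le CR^{-\mu}\|v\|_A\le CR^{1-2\mu}.$$
Summing over dyadic $R$ gives $\|r_0^{\beta-1}\theta\|_{L^2}\le C$. Now (4.4) with $w=r_0^\beta$ yields $\|I_h(w\theta)\|_A^2\le\varepsilon^{2\beta}\theta(z)+C$. This is bounded, since $\theta(z)\le CL$ by (4.3). The norm bound follows.

For a fixed nonzero $g\ge0$ supported away from $z$, the numbers $(\theta,g)=(G_zg)(z)$ have a positive limit, by Lemma 4.1(c) and the strong maximum principle. So the limit of $\theta$ is nonnegative and nonzero, hence positive. ∎

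**An invariant cone.** On an edge $F$ we take $r$ to be $\varepsilon$ plus the distance to the nearer end, which is equivalent to the earlier $r$. Let $\ell(x)$ be the value of $x$ at the midpoint. Let $\zeta$ be the hat function of height one supported on the middle third. For a constant $\kappa$ chosen below, let $\mathcal C_{F,z}(M,\eta)$ be the convex cone defined by
$$|x|_{F,z}\le M\ell(x),\qquad x\ge(\kappa\zeta-\eta r^{-\alpha})\,\ell(x)\quad\text{at the nodes of }F_z.\tag{4.9}$$
Its elements may be negative near $z$.

**Lemma 4.4** *There are positive constants $\kappa,M,\eta,c_0,\varepsilon_0$ such that the following hold for $\varepsilon\le\varepsilon_0$. Let $b=b_E$, or let $b=b[x]$ with $x$ satisfying (4.9) at both ends of the rim edge.*

*(a) For every word $K$ and spoke $F$, both $Kb$ and $\theta$ lie in $\mathcal C_{F,z}(M/2,\eta/2)$.*

*(b) If $(K,E,F)$ is active, then $\ell(Kb_E)\ge c_0$ on $F$.*

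*(c) For interior $z$, $(G_zN_zb)(z)\ge0$ and $(G_zN_zb_E)(z)\ge c_0$.*

*(d) The constant function $1$ satisfies (4.9) strictly.*

Proof. By Lemmas 4.2 and 4.3 and compactness, there is $c_0>0$ such that, for small $\varepsilon$ and active triples, each of
$$\ell(Kb[\zeta]),\quad\ell(Kb_E),\quad\ell(\theta),\quad(G_zN_zb[\zeta])(z),\quad(G_zN_zb_E)(z)$$
is at least $c_0$, the last two for interior $z$. By Harnack's inequality [5, Theorem 8.20], we can fix $\kappa\in(0,1)$ such that every nonnegative solution $v$ in $D_F^\circ$ satisfies $v\ge2\kappa\ell(v)\zeta$ on $F$. Statement (d) holds for all large $M$. We take $M\ge1\ge\eta$.

Inactive triples give zero on $F_z$, and $\ell(x)=0$ forces $x=0$. So consider an active triple, with $\ell(x)=1$. Write
$$X=Kb[x]=X^+-\eta X^\sharp,\qquad X^+=Kb[x+\eta r^{-\alpha}],\qquad X^\sharp=Kb[r^{-\alpha}].$$
Since $\alpha<\gamma$, we have $|b[r^{-\alpha}]|\le C$. Lemma 4.2, (4.2) and (4.5) give, on $F_z$,
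$$|X^\sharp|_{F,z}\le C_1,\qquad|X^\sharp|\le C_1r^{-\beta},\qquad|X|\le C_1Mr^{-\beta},\tag{4.10}$$
with $C_1$ independent of $M$ and $\eta$.

We shall choose $M$ and $\eta$ so that, along any convergent sequence with $\varepsilon\to0$, the assertions eventually hold. The existence of $\varepsilon_0$ then follows by contradiction. The limits of $X^+$ and $X^\sharp$ on $F_z\setminus\{z\}$ are traces of nonnegative solutions. Since $x+\eta r^{-\alpha}-\kappa\zeta\ge0$, Lemma 4.2 gives
$$\ell^+:=\lim\ell(X^+)\ge\kappa c_0.$$
For small $\eta$ it follows that $\ell^+/2\le\lim\ell(X)\le\ell^+$.

By (4.6) and Harnack's inequality,
$$\limsup|X|_{F,z}\le C_2\rho^{\gamma-\beta}M+C(\rho)\ell^++C_1\eta .$$
Choose $\rho$ with $C_2\rho^{\gamma-\beta}\le\kappa c_0/16$, then choose $M\ge16C(\rho)$, and require $C_1\eta\le\kappa c_0/16$. The right side is then at most $\frac3{16}M\ell^+<\frac M2\lim\ell(X)$. This gives the first inequality of the smaller cone.

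It remains to show that
$$X\ge\big(\kappa\zeta-\tfrac\eta2r^{-\alpha}\big)\ell(X)\quad\text{on }F_z.\tag{4.11}$$
Fix $\rho_1$ with $C_1\rho_1^{\alpha-\beta}<\kappa c_0/4$. In the limit, where $0<r\le\rho_1$, we have $X^+\ge\kappa\zeta\ell(X)$ and $\eta X^\sharp<\frac\eta2r^{-\alpha}\ell(X)$. Where $r\ge\rho_1$, Harnack's inequality and the choice of $\kappa$ give $X^+\ge\kappa\ell^+\zeta+c(\rho_1)\ell^+$. We require $\eta C_1\rho_1^{-\beta}\le c(\rho_1)\kappa c_0$.

Thus (4.11) is strict in the limit on $F_z\setminus\{z\}$, and so it eventually holds on each compact subset. On a sufficiently small neighbourhood of $z$, depending only on the constants already chosen, it follows from the last bound in (4.10), because $\beta<\alpha$ and $\zeta=0$ there.

For $Kb_E$ and $\theta$, the same proof applies with $X^\sharp=0$. Finally, the same splitting gives $\liminf(G_zN_zb[x])(z)\ge\kappa c_0-C\eta$, which is positive for small $\eta$. This proves (c). ∎

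**Representation of a sweep.** Fix an exact sweep $e^0,\dots,e^n$ for the family (4.1). The spaces $S_0^h(E)$, and the orthogonal complement of their sum, are invariant under every correction. A sweep annihilates each $S_0^h(E)$. In estimating its norm we may therefore assume that $e^0\ne0$ and that all $e^k$ are discrete harmonic in every triangle. Put
$$\Delta^2=\|e^0\|_A^2-\|e^n\|_A^2=\sum_k\|e^k-e^{k-1}\|_A^2>0.$$

A step in $W_\sigma$ *relaxes* the edges contained in $D_\sigma$. A step in $W_z$ is a *$z$-step*. Every other step relaxes at most one spoke of $z$ and does not change the value at $z$. Define
$$\delta_z^2=\frac{\Delta^2}m+\max\{\|e^k-e^{k-1}\|_A^2:\text{ step }k\text{ relaxes a spoke of }z\},\qquad\lambda_E=\sum_{z\in\bar E}\delta_z,$$
where an empty maximum is zero. Then $\sum\delta_z^2+\sum\lambda_E^2\le C\Delta^2$.

The barrier is the function $\phi\in V$ with $a(\phi,\psi)=\sum_E\lambda_E\int_{B_E}\psi$ for all $\psi\in V$. The dilated domain has diameter $O(H^{-1})$, so Friedrichs' inequality gives
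$$\|\phi\|_{L^2}\le CH^{-2}\Delta.\tag{4.12}$$
For $s,t\ge0$ and either sign, put
$$U^k=s+t\phi\pm e^k.$$
On $D_z$, let $b^k=\sum_{E\subset D_z}(b[U^k]+t\lambda_Eb_E)$, where on each $E$ the seed $b[U^k]$ has the rim values of $U^k$.

**Lemma 4.5** *Let $z$ have a spoke, and let $0\le k\le n$. Then on $D_z$*
$$U^k=b^k+\hat c\,\theta+\sum_jK_jb^{k_j}+\xi.\tag{4.13}$$
*Here there are at most $C$ words $K_j$, the times $k_j$ lie in $[0,n]$, and $\hat c$ is $0$ or $U^k(z)/\theta(z)$. The remainder $\xi$ belongs to $S_0^h(D_z)$. For each spoke $F$, some triple $(K_j,E,F)$ is active, and*
$$\|\xi\|_A+\max_{F_z}r^\alpha|\xi|\le CL\delta_z.\tag{4.14}$$
*For interior $z$ there is also a time $k'$ with*
$$|U^k(z)-(G_zN_zb^{k'})(z)|\le CL\delta_z.\tag{4.15}$$

Proof. Write $U^k=b^k+c^k\theta+y^k$ with $c^k=U^k(z)/\theta(z)$. Then $y^k\in S_0^h(D_{\mathcal J})$ is discrete harmonic in every triangle. Since $N_F$ annihilates constants, $\phi$ and $\theta$,
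$$N_Fy^k=-N_F(b^k\mp e^k).\tag{4.16}$$

A *window* is an interval of times in $[0,n]$. Its steps are those joining two of its times. Consider a window containing $k$ that has no $z$-step and relaxes exactly the spokes in $J\ne\emptyset$. Starting from $\{k\}$, enlarge a subwindow one step at a time, in either direction. Stop just before including the step that would complete $J$.

The subwindow obtained relaxes exactly $J'=J\setminus\{F\}$ for some $F$. One of its endpoints, $k'$, is adjacent to a step relaxing $F$. Since $y^k-y^{k'}\in S_0^h(D_{J'})$, we have
$$w:=(I-P_{J'})y^k=(I-P_{J'})y^{k'}.$$
The residual of $w$ vanishes at all nodes of $D_J$ outside $F$. Thus $P_Jw=-G_JN_Fw$, and (4.16) gives
$$P_Jy^k=P_{J'}y^k+G_JN_F\big(b^{k'}\mp e^{k'}+P_{J'}y^{k'}\big).\tag{4.17}$$

Apply the same construction inside the subwindow, at $k$ and at $k'$. By induction, $P_Jy^k$ is a sum of fewer than $2^{|J|}$ terms $K_j(b^{k_j}\mp e^{k_j})$ with words of type (I). In each term, $k_j$ is adjacent to a step relaxing the spoke in the rightmost factor of $K_j$. Moreover, for every $F\in J$ one of the words has the form $G_{J''}N_F$. This word is active for $F$ and either triangle adjacent to $F$.

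Now enlarge a window from $\{k\}$ until all spokes have been relaxed or the next step is a $z$-step. One of these events occurs, since we have a sweep. In the first case $y^k=P_{\mathcal J}y^k$, and we obtain (4.13) with $\hat c=c^k$.

In the second case the window relaxes a set $J\ne\mathcal J$ and has an endpoint $k'$ adjacent to a $z$-step. Since $P_J\theta=0$,
$$U^k-b^k=P_Jy^k+(I-P_J)(U^{k'}-b^{k'}),\qquad U^{k'}-b^{k'}=G_zN_z(b^{k'}\mp e^{k'}).\tag{4.18}$$
This gives (4.13) with $\hat c=0$ and one word of type (II), which is active for every spoke. In both cases $\xi=\mp\sum_jK_je^{k_j}$.

If $k'$ is adjacent to a step in $W_\sigma$ relaxing a spoke of $z$, then the projection of $e^{k'}$ onto $W_\sigma$ has norm at most $\delta_z$. So a term of type (II) in $\xi$ has energy norm at most $\delta_z$, and (4.3) bounds it pointwise. Taking $k'$ at the nearest $z$-step, so that $U^k(z)=U^{k'}(z)$, we also obtain (4.15) from the second identity in (4.18).

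For a term of type (I), (4.8) gives $|N_{F_d}e^{k_j}(\psi)|\le C\delta_z\|\psi\|_{0,0}$. By Lemma 4.1(a) and (4.8), the term equals $G_{J_1}\Lambda$ with $|\Lambda(\psi)|\le C\delta_z\|\psi\|_{0,0}$. Its energy norm is at most $CL\delta_z$, by (4.3). It vanishes on $F$ unless $F\in J_1$.

If $F\in J_1$, split off $G_{\{F\}}\Lambda$. This part has energy norm at most $C\delta_z$, hence maximum norm at most $C\sqrt L\delta_z$. The rest is discrete harmonic in $D_F$, so (4.2) and (4.5) bound it on $F_z$ by $CL\delta_zr^{-\beta}$. This proves (4.14). ∎

**Lemma 4.6** *If $h\le\varepsilon_0H$, then $\Gamma(\{V_i\})\ge\Gamma(\{W_\sigma\})\ge cH^4L^{-2}$.*

Proof. Fix a sign, and put $t=C_*L$ with $C_*$ a large constant. Call $s\ge0$ *admissible* if, for all $0\le k\le n$:

- $U^k$ satisfies (4.9) at both ends of every interior edge;
- $U^k(z)\ge0$ at every interior vertex.

These are finitely many closed conditions. They hold for large $s$, by Lemma 4.4(d). We show that at an admissible $s$ they all hold strictly.

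Let $s$ be admissible. On boundary edges $U^k=s$, so all rim data, at all times, satisfy (4.9). Let $F$ be a spoke of $z$. In (4.13), $b^k$ vanishes on $F_z$, and $\hat c\ge0$. Lemma 4.4(a),(b) and convexity give
$$U^k-\xi\in\mathcal C_{F,z}(M/2,\eta/2),\qquad\ell(U^k-\xi)\ge c_0t\delta_z .$$
By (4.2) and (4.14),
$$|\xi|_{F,z}+|\ell(\xi)|+\max_{F_z}r^\alpha|\xi|\le CL\delta_z\le\frac C{c_0C_*}\,\ell(U^k-\xi).$$
If $C_*$ is large in terms of $M$, $\eta$ and $c_0$, then $U^k$ satisfies (4.9) strictly. Likewise (4.15) and Lemma 4.4(c) give $U^k(z)\ge(c_0t-CL)\delta_z>0$ at interior vertices.

The admissible set is thus nonempty, open and closed in $[0,\infty)$. So $s=0$ is admissible for both signs. Combining the two signs, we obtain, for all $k$ and all interior edges and vertices,
$$|e^k|_{F,z}\le Mt\,\ell(\phi)\le Ct\|\phi\|_{L^2(D_F)},\qquad|e^k(z)|\le t\phi(z)\le Ct\|\phi\|_{L^2(D_z)}.\tag{4.19}$$
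The last inequalities use Lemma 4.1(c), since $\phi$ is discrete harmonic outside the cores.

Now use Lemma 4.5 again, with $s=t=0$ and $k=0$, so that it represents $e^0$ itself. For interior $z$ we have $\|\hat c\,\theta\|_A\le|e^0(z)|/\sqrt{\theta(z)}\le C|e^0(z)|$, and for boundary $z$ we have $\hat c=0$. By (4.7), Lemma 4.2, (4.14) and (4.19),
$$[e^0]_\gamma\le CL\big(\|\phi\|_{L^2(D_z^*)}+\delta_z\big),$$
where $D_z^*$ is the union of the triangles touching $\bar D_z$. The same bound holds if $z$ has no spoke, for then $e^0=b^0$ on $D_z$.

Almost every point lies in a star for which $r_1\ge c$ at that point: take the vertex with the largest barycentric coordinate. Summing the squares over $z$ and using (4.12), we conclude that $\|e^0\|_A^2\le CL^2H^{-4}\Delta^2$. ∎

We now return to the original scale and state the result.

**Theorem 4.7** *Consider the S-CR method in the setting of this section, with corrections satisfying (2.2) for some $q\in[0,1)$. Let $e$ and $e'$ be the errors before and after a sweep of any length and order. There are positive constants $\varepsilon_0,c,C$, independent of $H$, $h$, $m$, $q$ and the sweep, with the following properties.*

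*(i) If $h\le\varepsilon_0H$, then*
$$\|e'\|_A^2\le\Big(1-\frac{c\,(1-q)H^4}{(1+\log\frac Hh)^2}\Big)\|e\|_A^2 .$$

*(ii) If $a(\varphi_p,\varphi_{p'})\le0$ for all distinct interior nodes, then for every $h\le H$,*
$$\|e'\|_A^2\le\big(1-c(1-q)H^2\big)\|e\|_A^2 .$$

*(iii) For all sufficiently small $H$, all $h\le H$ and the solvers $R_i=(1-q)A_i^{-1}$, some sweep and some $e\ne0$ satisfy*
$$\|e'\|_A^2\ge\big(1-C(1-q)H^2\big)\|e\|_A^2 .$$

*For Algorithm A, the factor $1-q$ in (i) and (ii) may be replaced by $\omega_0(2-\omega)/2$.*

Proof. Part (i) follows from Lemmas 3.1 and 4.6.

For (ii), let $\Phi_z$ be the coarse hat functions, including those at boundary vertices. Then $v=\sum_zI_h(\Phi_zv)$, and $I_h(\Phi_zv)\in V_i$ whenever $z\in\bar E_i$. Moreover
$$\sum_z\|I_h(\Phi_zv)\|_A^2\le C\big(\|v\|_A^2+H^{-2}\|v\|_{L^2}^2\big)\le CH^{-2}\|v\|_A^2.$$
By the Cauchy–Schwarz inequality, Lemma 3.3 applies with $K_0\le CH^{-2}$ and $n_c\le C$. Now use Lemma 3.1.

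For (iii), colour the subdomains with a bounded number of colours so that subdomains of one colour are disjoint, and sweep colour by colour. Let $\Pi_j$ be the sum of the $P_i$ of colour $j$, which is an orthogonal projection. Let $e$ be an eigenfunction of $a(\cdot,\cdot)$ on $V$, relative to the $L^2$ product, for the smallest eigenvalue $\lambda_1$. For small $H$ we have $\lambda_1\le C$.

Friedrichs' inequality gives $\|P_ie\|_A\le CH\lambda_1\|e\|_{L^2(\Omega_i)}$, so $\|\Pi_je\|_A\le CH\|e\|_A$. Let $d_j$ be the energy norm of $\Pi_j$ applied to the error just before colour $j$. Then $d_j\le\|\Pi_je\|_A+\sum_{l<j}d_l$, and hence $d_j\le CH\|e\|_A$. Therefore
$$\|e\|_A^2-\|e'\|_A^2=(1-q^2)\sum_jd_j^2\le C(1-q)H^2\|e\|_A^2 .\qquad∎$$

The constant $\varepsilon_0$ comes from a compactness argument and is not explicit. Without the sign condition in (ii), we do not know whether the order $H^2$ holds, and we prove no polynomial estimate in the range $\varepsilon_0H<h\le H$.
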